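# A Local Credit Approach to Contextual Bandits with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits in metric spaces. The regret bound of the hierarchical nearest neighbour algorithm multiplies the number of actions $K$ by the complexity $\Psi$ of the comparator's decision boundary. We show that $K$ need only multiply the complexity $\Psi_k$ of the places where more than $k$ actions meet. Our algorithm replaces the term $\sqrt{K\Psi T}$ by $\sqrt{k(K\Psi_k+\Psi)T}$, up to logarithmic factors, for all $k$ at once. It has no parameters, and its bound does not depend on the margin width. We prove a lower bound that matches up to logarithmic factors. In euclidean space, with a bounded number of regions meeting at each point, the cost of resolving the boundary loses its factor of $\sqrt K$, even if the comparator uses every action. In bounded dimension and with polynomial aspect ratio, the expected amortised time per trial is polylogarithmic.

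## 1 Introduction

On each of $T$ trials a learner is shown a point of a metric space, picks one of $K$ actions, and sees only the loss of that action. The space, the points and the losses are arbitrary. Pasteris, Dwyer, Hicks and Mavroudis, in what we call *the HNN paper*, give an algorithm whose regret against any policy $\boldsymbol y$ satisfies (their Theorem 5.2)

$$R(\boldsymbol y)\le\sum_{t\in\mathcal M}\mu_t+\tilde{\mathcal O}\left(\left(\rho+\frac{\Psi\ln(1/\Lambda)^2}{\rho}\right)\sqrt{KT}\right).\tag{1}$$

Here $\mathcal M$ is any set of held-out trials, called the margin, $\Lambda$ is its width, and $\mu_t\le1$ is the price of holding out trial $t$. The quantity $\Psi$ counts the balls needed to resolve the decision boundary, and $\rho$ is a parameter.

Even with the best $\rho$, this bound pays for a separate $K$-armed problem in every ball. Yet only two actions compete along a stretch of boundary, however many the policy uses elsewhere. One would like to search the $K$ actions once per stretch. The difficulty is that neither the stretches nor their actions are known. Moreover, an action may have no advantage in the interior of its region, so that it can be discovered only in scattered small balls.

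We give an algorithm, LCNN (local credit nearest neighbour), which satisfies

$$R(\boldsymbol y)\le\sum_{t\in\mathcal M}\mu_t+\tilde{\mathcal O}\left(\min_{k\in[K]}\sqrt{k(K\Psi_k+\Psi_1)T}\right).\tag{2}$$

The quantity $\Psi_k$ counts balls in which up to $k$ actions may appear, and $\Psi\ge\Psi_1\ge\Psi_2\ge\cdots$. The choice $k=1$ gives (1) with optimal tuning and without $\Lambda$. The main gain comes from small $k>1$. For a Voronoi policy in general position in $\mathbb R^d$, the quantity $\Psi_{d+1}$ stays bounded as the margin narrows, whereas $\Psi_1$ can grow polynomially. The second term of (2) is optimal up to logarithmic factors (Theorem 5.3).

LCNN runs a baseline learner and tests randomly sampled actions against it on small sets of trials. An action that is the only winner of a test is credited in a surrounding region, where it is then sampled more often. The baseline draws its own, denser, sample at the same rates. The actions that beat it therefore have small total rate, so a good action that is tested usually wins alone. The gains made during tests pay for the increased sampling.

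The power of $\ln T$ hidden in (2) is large and we have not optimised it. As in the HNN paper, contexts and losses do not react to the learner's choices. Our proof needs this assumption.

### 1.1 Additional Related Work

Slivkins (2009) studied bandits with metric contexts under regularity assumptions on the losses. Pasteris, Hicks & Mavroudis (2023) removed these assumptions by growing a tree over the trials. The HNN paper introduced the margins, excesses and packing complexity that we use. We also follow it in replacing the comparator by a nearby policy that rarely changes along a tree.

Bousquet & Warmuth (2002) showed how to exploit, with full information, a comparator that switches among few actions. Zheng et al. (2019), Azizi et al. (2022) and Khodak et al. (2023) give bandit versions, for sparse losses or for tasks arriving one after another. In those works a single small set of actions serves the whole problem. Here each part of the space has its own set, the parts are unknown, and their trials are interleaved arbitrarily.

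The closest algorithm to ours is that of Zhang (2026). It attains $\tilde{\mathcal O}(\sqrt{(S+1)KT})$ regret against $S$ switches without knowing $S$, which is impossible against an adaptive adversary (Marinov & Zimmert, 2021). We take three ideas from it: challenging a main learner on dyadic intervals, biasing the challengers towards that learner, and doubling a global rate once their gains can pay for it. Our additions are the local accounts for individual actions, the rule crediting only sole winners, and the sealed copy of the accounts that drives the doubling.

Our tree is a variant of the cover tree (Beygelzimer et al., 2006), and our groups use the logarithmic method of Bentley & Saxe (1980). The baseline combines specialists (Freund et al., 1997), ML-Prod (Gaillard et al., 2014) and implicit exploration (Neu, 2015). Nguyen & Mehta (2024) prove related per-specialist bounds. Raising the weight of whatever beats a weighted sample goes back to Clarkson (1995).

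### 1.2 Notation

We write $[n]:=\{1,\dots,n\}$, and $[\![P]\!]$ for the indicator of $P$. We assume $2\le K\le T$, as otherwise (2) is trivial. The notation $\tilde{\mathcal O}$ hides a fixed power of $\ln T$. A vertex of a tree counts as its own ancestor and descendant. We set

$$L:=\lceil50\log_2T\rceil,\qquad D:=L^7,\qquad Q:=32L^5D^4.$$

Appendix A lists the main symbols.

## 2 Problem Description

Before play, *Nature* fixes a pseudometric $\boldsymbol\Delta\in[0,1]^{T\times T}$ on the trials and draws losses $\ell_{t,a}\in[0,1]$ from distributions of its choice. *Learner* knows $T$ and $K$. On trial $t$ it receives $\Delta_{s,t}$ for all $s\le t$, selects $a_t\in[K]$, and observes $\ell_{t,a_t}$.

A *policy* is a vector $\boldsymbol y\in[K]^T$ with $y_s=y_t$ whenever $\Delta_{s,t}=0$. The *regret* against it is

$$R(\boldsymbol y):=\sum_{t\in[T]}\mathbb E[\ell_{t,a_t}-\ell_{t,y_t}].$$

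## 3 The Algorithm

### 3.1 The Tree

Trial $1$ is the root and has *reach* $r_1:=1$. The parent $p_t$ of a trial $t>1$ minimises $\Delta_{s,t}$ over those $s<t$ with $\Delta_{s,t}\le r_s$. We set $r_t:=\Delta_{t,p_t}/2$. We also keep the trials in a *list*, inserting $t$ immediately after $p_t$.

### 3.2 Groups

For $u\in[T-1]$ let $2^{j(u)}$ be the largest power of two dividing $u$. For $0\le h\le j(u)$, the set of *pivots* $\mathcal P_{u,h}$ consists of:

- all of $[u-2^{j(u)}]$;
- every $2^h$-th member of $\{u-2^{j(u)}+1,\dots,u\}$ in list order, beginning with the first.

For $q\in\mathcal P_{u,h}$, the *gap* of $(u,h,q)$ is the part of the list strictly between $q$ and the next pivot, or all of the list after $q$ if there is no next pivot. The *group* $(u,h,q)$ consists of the trials $t$ in this gap with $u<t\le u+2^{j(u)}$. Each singleton $\{t\}$ is a further group. A trial belongs to at most $(\log_2T+2)^2$ groups, which are known when it arrives.

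### 3.3 Funds and Tests

LCNN runs in *phases*. Each phase has a value $U$, equal to $\sqrt{KT}$ in the first phase and halved in each later one. Everything in Sections 3.3 and 3.4 is reset when a phase begins.

A *fund* $F$ is specified by a type, which is *open* or *sealed*, a group $G$, and two powers of two $Z,A\in[1,2T]$. Its *territory* is the first $Z$ trials of $G$ in the phase. It has an *account* $\nu_{F,a}$, initially zero, for every action $a$.

Given a fund $F$ and a group $H$, number the trials of $H$ in the territory of $F$ as $1,2,\dots$. For each power of two $n\ge A$ and each $j\ge1$, the trials numbered $jn,\dots,(j+1)n-1$ form a *test* $J$, with $n_J:=n$ and $A_J:=A$. The test has the type of its fund. It is created when its first trial arrives, and it *ends* when its last trial arrives, which may never happen. A trial belongs to at most $2(\log_2T+2)^7\le D$ tests.

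When $J$ is created we fix

$$\kappa_{J,a}:=\min\left\{1,\ \frac AU+\frac{\nu_{F,a}A^2}{QZ}\right\},\qquad\kappa_J:=\sum_{a\in[K]}\kappa_{J,a},\qquad\pi_J:=\frac{8D^2n}{A^2}.$$

We call $\kappa_{J,a}$ the *rate* of $a$. We draw a set $\mathcal S_J$ containing each $a$ independently with probability $\kappa_{J,a}$. If $4\pi_J|\mathcal S_J|>1$ then $J$ is *cancelled*: it has no active actions and no winners. Otherwise each $a\in\mathcal S_J$ receives a *wealth* $W_{J,a}:=1$, and is *active* while $W_{J,a}>e^{-31L^2}$.

### 3.4 The Baseline

When an open test $J$ is created we draw a second, independent, set $\mathcal S'_J$, containing each $a$ independently with probability $\min\{1,8L\kappa_{J,a}\}$. Each $a\in\mathcal S'_J$ gives a *specialist* $e=(J,a)$, with weight $w_e:=1$ and learning rate $\eta_e:=1/A_J$. It is awake on the trials of $J$, whether or not $J$ is cancelled.

On trial $t$ the baseline draws an awake specialist $e_t$ with probabilities $q_e\propto\eta_ew_e$. It proposes that specialist's action, which we call $b_t$. If none is awake then $b_t:=1$.

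---

**Algorithm: Trial $t$.**

1. Add $t$ to the tree and the list, create the new tests, and draw $b_t$.
2. Hand the trial to the baseline with probability $1/2$, and to each test containing $t$ with probability $1/(2D)$. With the remaining probability play $b_t$.
3. If the baseline has the trial, play $b_t$. Set $\hat\ell_e:=[\![e=e_t]\!]\ell_{t,b_t}/(q_e+\eta_e)$ for each awake $e$, and $\bar\ell:=\sum_eq_e\hat\ell_e$. Multiply each awake weight $w_e$ by $1+\eta_e(\bar\ell-\hat\ell_e)/2$.
4. If a test $J$ has the trial, do exactly one of the following.
   - With probability $1/2$: play each active $a$ with probability $W_{J,a}/(e^{20L}+\sum_{a'\in\mathcal S_J}W_{J,a'})$, and otherwise play $b_t$.
   - For each active $a$, with probability $\pi_J$: play $a$ and multiply $W_{J,a}$ by $1-\ell_{t,a}A_J/(4Dn_J)$.
   - For each active $a$, with probability $\pi_J$: play $b_t$ and multiply $W_{J,a}$ by $1+\ell_{t,b_t}A_J/(4Dn_J)$.
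   - With the remaining probability: play $b_t$.
5. For each test $J$ ending at $t$, call $a$ a *winner* if $W_{J,a}\ge e^{20L}$. If there is a winner then $J$ *pays* $A_J$. If $a$ is the only winner then $J$ also *credits* $a$, by adding $1$ to the account of $a$ in the fund of $J$.
6. If the sealed tests of this phase have paid at least $QKT/U$ in total, end the phase.

---

### 3.5 Computational Complexity

**Theorem 3.1.** *With unit-cost arithmetic and distance queries, the expected amortised time of LCNN is $\tilde{\mathcal O}(T)$ per trial. It is $\tilde{\mathcal O}(1)$ if the doubling dimension is bounded and all non-zero distances are at least $T^{-\mathcal O(1)}$.*

*Proof.* See Appendix F. $\square$

## 4 Performance in Euclidean Space

We first illustrate the general result with contexts in $\mathbb R^d$, treating $d$ as a constant.

### 4.1 The Euclidean Bandit Problem

Let $\mathcal B(x,r)$ be the closed ball with centre $x$ and radius $r$. The contexts $x_t$ lie in $\mathcal X:=\mathcal B(0,1/2)$, and $\Delta_{s,t}=\|x_s-x_t\|$. The policy is $y_t=\tilde y(x_t)$ for some $\tilde y:\mathcal X\to[K]$. The *decision boundary* $\mathcal D$ is the set of points at which $\tilde y$ is not locally constant.

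### 4.2 Regret

A *$k$-atlas* is a cover of $\mathcal X$ by balls $\mathcal B(x,r)$, with $r>0$, such that $\tilde y$ takes at most $k$ values on each $\mathcal X\cap\mathcal B(x,2r)$. If every point has a neighbourhood with at most $k$ values then compactness gives a finite $k$-atlas, whose size does not depend on $T$. For Voronoi cells in general position this holds with $k=d+1$.

**Theorem 4.1.** *Fix constants $C>0$ and $\xi>1$. Let the balls $\mathcal B(v_i,\varrho_i)$, $i\in[N]$, cover $\mathcal D$, with all $\varrho_i\ge T^{-C}$. Let $\mathcal M$ be the set of trials whose contexts lie in $\bigcup_i\mathcal B(v_i,\xi\varrho_i)$. If $\tilde y$ has a $k$-atlas of size $m$ then LCNN has*

$$R(\boldsymbol y)\le|\mathcal M|+\tilde{\mathcal O}\left(\sqrt{kNT}+\sqrt{kmKT}\right).$$

*Proof.* This follows from Theorem 5.1. See Appendix C. $\square$

### 4.3 Comparison to Hierarchical Nearest Neighbour

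With optimal tuning, the HNN paper's bound in this setting is $|\mathcal M|+\tilde{\mathcal O}(\sqrt{KNT})$.

For an example, let $d=2$ and $K\le\sqrt T$, and draw the contexts uniformly. Cut $\mathcal X$ into $\Theta(K)$ cells by a square grid, and let the policy be constant on cells and use every action. There is a $4$-atlas of size $\mathcal O(K)$. Covering the grid lines by balls of radius $\epsilon/\sqrt K$ gives $N=\Theta(K/\epsilon)$ and $\mathbb E|\mathcal M|=\Theta(\epsilon T)$. Optimising $\epsilon$ gives the bounds

$$\text{HNN: }\tilde{\mathcal O}\left(K^{2/3}T^{2/3}\right),\qquad\text{LCNN: }\tilde{\mathcal O}\left(K^{1/3}T^{2/3}+K\sqrt T\right).$$

At $K=T^{1/4}$ these are $T^{5/6}$ and $T^{3/4}$. Since every action is used, restricting to the comparator's action set would gain nothing here.

### 4.4 Stochastic Bandits

Suppose the pairs $(x_t,\boldsymbol\ell_t)$ are i.i.d., the contexts have bounded density, and the mean loss of each action is Hölder in the context with exponent $\varphi>0$. Let $\tilde y$ select an action of least mean loss. Suppose that for all $r\le1$ the boundary $\mathcal D$ can be covered by $\mathcal O(r^{-\vartheta})$ balls of radius $r$, where $0\le\vartheta\le d$. The constants in these assumptions are treated as fixed.

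**Theorem 4.2.** *If $\tilde y$ has a $k$-atlas of size $m$, with $k\le K$, then LCNN has*

$$\mathbb E[R(\boldsymbol y)]\le\tilde{\mathcal O}\left(T(k/T)^{\frac{\varphi+d-\vartheta}{2\varphi+2d-\vartheta}}+\sqrt{kmKT}\right).$$

*Proof.* This follows from Theorem 5.2. See Appendix D. $\square$

Theorem 4.4 of the HNN paper is the first term with $K$ in place of $k$, and it requires tuning.

## 5 Performance in General Metric Spaces

Fix a policy $\boldsymbol y$ and a *margin* $\mathcal M$, which may be any proper subset of $[T]$. Neither is known to LCNN.

### 5.1 Packing Complexity

For $k\in[K]$ and $t\in[T]$ let

$$\gamma_{k,t}:=\min\big\{r\ge0\ :\ |\{y_s: s\notin\mathcal M,\ \Delta_{s,t}\le r\}|>k\big\},$$

with $\min\emptyset:=\infty$. The *$k$-packing complexity* $\Psi_k$ is the largest size of a set of trials in which all distinct $s,t$ satisfy $\Delta_{s,t}>\gamma_{k,t}/21$. It is non-increasing in $k$.

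The HNN paper defines $\Psi$ by the condition $\Delta_{s,t}>z\gamma_t$, where $\gamma_t$ is the distance from $t$ to the nearest trial outside $\mathcal M$ with a different label. Its proof has $z<1/24$. Since $\gamma_t\le\gamma_{1,t}$, we have $\Psi_1\le\Psi$.

**Theorem 5.1.** *For every policy, margin and $k\in[K]$, LCNN has*

$$R(\boldsymbol y)\le|\mathcal M|+\tilde{\mathcal O}\left(\sqrt{k(K\Psi_k+\Psi_1)T}\right).$$

*Proof.* Use $\mu_t\le1$ in Theorem 5.2. $\square$

### 5.2 Excesses

For $t\in[T]$ define

$$\theta_t:=\min_{s\notin\mathcal M}\Delta_{s,t},\qquad\mathcal Y_t:=\{y_s:\Delta_{s,t}\le2\theta_t\},\qquad\mu_t:=\max_{a\in\mathcal Y_t}\mathbb E[\ell_{t,a}-\ell_{t,y_t}].$$

The HNN paper's proof has a constant $\lambda>2$ in place of $2$, so our excesses are no larger than those in (1). The following is our main result.

**Theorem 5.2.** *For every policy, margin and $k\in[K]$, LCNN has*

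$$R(\boldsymbol y)\le\sum_{t\in\mathcal M}\mu_t+\tilde{\mathcal O}\left(\sqrt{k(K\Psi_k+\Psi_1)T}\right).$$

*The hidden factor depends on $T$ alone.*

*Proof.* See Appendix B. $\square$

### 5.3 Lower Bound

**Theorem 5.3.** *Let $k,m,N$ be positive integers with $2\le k\le K$, $km\le N$ and $\max\{kmK,kN\}\le T$. For every algorithm there is a choice by Nature and a policy such that, with $\mathcal M=\emptyset$, we have $\Psi_k\le m$, $\Psi_1\le N$ and*

$$R(\boldsymbol y)\ge\Omega\left(\sqrt{k(Km+N)T}\right).$$

*Proof.* See Appendix E. $\square$

## 6 Conclusion

The full set of actions needs to be searched only at the scale at which many decision regions meet. At finer scales the regret depends on the number of actions that compete locally. This determines, up to logarithmic factors, the minimax regret in terms of $\Psi_1$ and any one $\Psi_k$. We leave open the optimal bound in terms of the whole sequence $(\Psi_k)$.

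## A Notation Table

| Symbol | Meaning |
|---|---|
| $p_t,\ r_t$ | Parent and reach of trial $t$ |
| $U$ | Value of the current phase |
| $n_J,\ A_J$ | Length and scale of test $J$ |
| $\kappa_{J,a},\ \kappa_J$ | Rate of $a$ in $J$, and the total rate |
| $b_t$ | Action proposed by the baseline |
| $g_{t,a}$ | Advantage $\ell_{t,b_t}-\ell_{t,a}$ |
| $c_t$ | Sum of $\eta_e$ over the awake specialists |
| $\mathcal C,\ \Phi$ | Total payments and total fees of a phase |

## B Proof of Theorem 5.2

We first replace $\boldsymbol y$ by a vector $\hat{\boldsymbol y}$ that is constant on a small number of pieces. We then bound the regret against $\hat{\boldsymbol y}$ in one phase, and finally sum over phases. Write

$$R^*:=\sqrt{k(K\Psi_k+\Psi_1)T}.$$

Our constants satisfy $L\ge50$, $\log_2(DT)+2\le L$ and $6DT^3\le e^L$.

### The comparator

**Lemma B.1.** *Every descendant $u$ of $t$ has $r_u\le r_t$ and $\Delta_{u,t}\le2r_t$. Distinct trials $s,t$ of positive reach have $\Delta_{s,t}>\min\{r_s,r_t\}$.*

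*Proof.* A child of $t$ is within distance $r_t$ of $t$ and has reach at most $r_t/2$. Summing along the path gives the first claim. For the second let $s<t$. Either $\Delta_{s,t}>r_s$, or $s$ was a candidate for $p_t$ and so $\Delta_{s,t}\ge2r_t$. $\square$

**Definition B.2.** Given a set of trials containing $1$, two trials are in the same *cell* of that set if they have the same nearest ancestor in it. Let

$$\mathcal V_1:=\{1\}\cup\{t:\gamma_{1,t}\le14r_t\},\qquad\mathcal V':=\{1\}\cup\{t:\gamma_{k,t}\le20r_t\},\qquad\mathcal V:=\mathcal V_1\cup\mathcal V'.$$

Let $o(t)$ be a trial outside $\mathcal M$ nearest to $t$. Set $\hat y_t:=y_{o(s)}$, where $s$ is the nearest ancestor of $t$ in $\mathcal V_1$. Then $\hat{\boldsymbol y}$ is constant on the cells of $\mathcal V$.

**Lemma B.3.** *We have $|\mathcal V'|\le2\Psi_k$ and $|\mathcal V|\le3\Psi_1$.*

*Proof.* The map $t\mapsto\gamma_{k,t}$ is positive, and it is either everywhere infinite or $1$-Lipschitz. For distinct $s,t\in\mathcal V'\setminus\{1\}$, Lemma B.1 gives $\min\{\gamma_{k,s},\gamma_{k,t}\}<20\Delta_{s,t}$. Hence $\max\{\gamma_{k,s},\gamma_{k,t}\}<21\Delta_{s,t}$, and so $|\mathcal V'\setminus\{1\}|\le\Psi_k$. In the same way $|\mathcal V_1\setminus\{1\}|\le\Psi_1$. $\square$

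**Lemma B.4.** *We have $\sum_t\mathbb E[\ell_{t,\hat y_t}-\ell_{t,y_t}]\le\sum_{t\in\mathcal M}\mu_t$.*

*Proof.* It suffices to show that $\hat y_t\in\mathcal Y_t$ for all $t$, since $\mathcal Y_t=\{y_t\}$ when $t\notin\mathcal M$. This is clear if $\hat y_t=y_{o(t)}$.

Otherwise the nearest ancestor $s$ of $t$ in $\mathcal V_1$ is not $t$. Let $v\notin\mathcal V_1$ be the child of $s$ on the path to $t$. Then $\Delta_{s,v}=2r_v$ and $\Delta_{v,t}\le2r_v$, so $\theta_s\le\theta_t+4r_v$. The trials $o(s)$ and $o(t)$ have different labels, and both are within $\theta_t+6r_v$ of $v$. Thus $14r_v<\gamma_{1,v}\le\theta_t+6r_v$. It follows that $\Delta_{t,o(s)}\le\theta_t+8r_v\le2\theta_t$. $\square$

**Lemma B.5.** *On each cell of $\mathcal V'$ the vector $\hat{\boldsymbol y}$ takes at most $k+1$ values.*

*Proof.* Take the cell of $s\in\mathcal V'$, and assume it is not $\{s\}$. Among the children of $s$ in the cell, let $v$ have the largest reach. Every $t\ne s$ in the cell has $r_t\le r_v$ and $\Delta_{t,v}\le6r_v$. If also $t\in\mathcal V_1$ then $\theta_t\le\gamma_{1,t}\le14r_v$, so

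$$\Delta_{v,o(t)}\le20r_v<\gamma_{k,v}.$$

These trials $t$ therefore give at most $k$ values of $\hat y_t$. Every other trial of the cell has one of those values or the value $\hat y_s$. $\square$

### The pieces

The groups $(u,h,q)$ containing $t$ have $u$ equal to $t-1$ with some trailing binary digits set to zero. Order them by increasing $u$, and then by decreasing $h$, to form the *chain* of $t$. Along the chain the pivot sets grow from $\{1\}$ to $[t-1]$, and each step adds at most one pivot to each gap. The group preceding $(u,h,q)$ does not depend on $t$, and we call it the *parent group*. A group is the parent of $\mathcal O(\ln T)$ groups.

**Definition B.6.** Let $s^+$ be the trial, if any, that follows $s$ in the list just after $s$ is inserted. For $\mathcal W\in\{\mathcal V',\mathcal V\}$, the *marks* of $\mathcal W$ are the trials $s$ and $s^+$ with $s\in\mathcal W$. A group is *clean at $t$* if its gap contains no mark from $[t]$. Let $G_{\mathcal W}(t)$ be the first group in the chain of $t$ that is clean at $t$, or $\{t\}$ if there is none. A *piece* is a non-empty set of the form

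$$\{t: G_{\mathcal V'}(t)=G,\ G_{\mathcal V}(t)=H\}.$$

**Lemma B.7.** *The map $G_{\mathcal W}$ takes $\tilde{\mathcal O}(|\mathcal W|)$ values, and trials with the same value lie in one cell of $\mathcal W$. There are $\tilde{\mathcal O}(\Psi_1)$ pieces. Each consists of consecutive trials of its set $G\cap H$.*

*Proof.* By induction on insertions, the descendants of $s$ occupy the list from $s$ up to but excluding $s^+$, or to the end if $s^+$ does not exist. Also $s^+<s$. Suppose $G_{\mathcal W}(t)=(u,h,q)$. For $s\in\mathcal W\cap[t]$, neither $s$ nor $s^+$ is in the gap, so $s$ is an ancestor of both $q$ and $t$ or of neither. Hence $t$ is in the cell of $q$.

The value $\{t\}$ occurs only when $t$ is a mark, and only $\mathcal O(\ln T)$ groups begin a chain. Any other value has a parent group $(u,h,q)$ whose gap contains a mark $s$ with $u-2^{j(u)}<s\le u+2^{j(u)}$. Such a parent is determined by $s$, $j(u)$ and $h$. This gives $\tilde{\mathcal O}(|\mathcal W|)$ values.

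As $\mathcal V'\subseteq\mathcal V$, the group $G$ comes no later than $H$ in the chain, with $\{t\}$ counted last. So each $H$ occurs with $\tilde{\mathcal O}(1)$ groups $G$, and Lemma B.3 bounds the number of pieces.

Finally, gaps shrink along a chain. A group is therefore the first clean one exactly when it is clean and its parent, if any, is not. Each of these conditions is monotone in $t$, which gives the last claim. $\square$

**Definition B.8.** On a piece with groups $G,H$, the vector $\hat{\boldsymbol y}$ has a single value $a$. The *ticket* of the piece is $i=(G,a)$. Let $\mathcal I$ be the set of tickets, $P_i$ the number of pieces with ticket $i$, and $Z_i$ the least power of two that is at least $|G|$. From now on $A$ is the power of two with $A\le\sqrt{kT/\Psi_1}<2A$. Put

$$B_i:=LP_i+9L^2QZ_i/A^2.$$

By Lemmas B.5 and B.7, each group occurs in at most $k+1$ tickets. Thus $|\mathcal I|\le\tilde{\mathcal O}(k\Psi_k)$ and $\sum_iZ_i\le\tilde{\mathcal O}(kT)$, and so

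$$A\sum_{i\in\mathcal I}B_i+\frac TA+\sqrt{|\mathcal I|KT}\le\tilde{\mathcal O}(R^*).\tag{3}$$

### Payments and fees

Condition on all the losses and on the history before some phase. Until Lemma B.19, trials before this phase are ignored. Let $\tau$ be its last trial. For the analysis we let the phase continue to trial $T$ with step 6 disabled, which changes nothing up to $\tau$.

Call $g_{t,a}:=\ell_{t,b_t}-\ell_{t,a}$ the *advantage* of $a$, and let $c_t$ be the sum of $\eta_e$ over the specialists awake on trial $t$. The *fee* of a test is $n_J\kappa_J/A_J$. Let $\Phi$ be the total fee of the tests created by trial $\tau$, and let $\mathcal C$ be the total paid by then.

**Lemma B.9.** *We have $\sum_Jn_J\le DT$ and*

$$\Phi\le DKT/U+D\mathcal C/Q.$$

*The second inequality also holds at earlier trials, and for the sealed tests alone. Moreover $U\ge K$, so there are at most $L$ phases.*

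*Proof.* Fix a fund, a group $H$ and a length $n$. Since tests start at the numbers $n,2n,\dots$, their lengths sum to at most the number of trials of $H$ in the territory. So the lengths sum to at most $DT$ over all funds, and to at most $DZ$ within one fund. Substituting the definition of the rates, the first term contributes at most $DKT/U$. In the second term, each credit by a test $J$ contributes at most $DA_J/Q$, and that test paid $A_J$.

The total paid is at most $\sum_Jn_J\le DT$. Step 6 can therefore end a phase only when $U\ge QK/D\ge2K$. $\square$

**Lemma B.10.** *We have $\mathbb E\sum_{t\le\tau}c_t\le8L\,\mathbb E\Phi$ and*

$$\mathbb E\sum_{t\le\tau}g_{t,a_t}\ge\frac{\mathbb E\mathcal C}{8D}-128DL^2\,\mathbb E\Phi-1.$$

*Proof.* Given the history before $J$ is created, $\mathcal S_J$ and $\mathcal S'_J$ have expected sizes at most $\kappa_J$ and $8L\kappa_J$. This gives the first claim.

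When $J$ has trial $t$, write the update of an active wealth as $W_{J,a}\leftarrow W_{J,a}(1+u_a)$. Over the draw in step 4 we have

$$|u_a|\le1/2,\qquad\mathbb Eu_a=2Dg_{t,a}/A_J,\qquad\mathbb Eu_a^2\le1/n_J.\tag{4}$$

For an uncancelled test consider the potential

$$\frac{A_J}{2D}\left(\frac12\ln\Big(e^{20L}+\sum_{a\in\mathcal S_J}W_{J,a}\Big)+\pi_J\sum_{a\in\mathcal S_J}\ln W_{J,a}\right).$$

By (4) and $\ln(1+u)\le u$, its expected increase on such a trial is at most

$$\sum_{a\text{ active}}\left(\frac{W_{J,a}}{2(e^{20L}+\sum_{a'}W_{J,a'})}+\pi_J\right)g_{t,a}=\mathbb Eg_{t,a_t}.$$

On trials not handed to an uncancelled test, $g_{t,a_t}=0$. So $\mathbb E\sum_{t\le\tau}g_{t,a_t}$ is at least the expected total increase of the potentials up to the stopping time $\tau$.

Wealths never fall below $e^{-32L^2}$. The potential of $J$ has therefore increased by at least

$$\frac{A_J}{2D}\left(\frac14[\![J\text{ has paid}]\!]-Ke^{-20L}-32L^2\pi_J|\mathcal S_J|\right).$$

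Substitute the value of $\pi_J$, sum over tests and take expectations. $\square$

### The baseline

We will repeatedly use Ville's inequality: a non-negative supermartingale starting at $1$ stays below $e^L$ with probability at least $1-e^{-L}$.

**Lemma B.11.** *With probability at least $1-5DT^2e^{-L}$, every test $J$ that ends satisfies the following.*

*(a) If $J$ is open and $\sum_{t\in J}c_t\le A_J$, then the actions with $\sum_{t\in J}g_{t,a}>17A_JL$ have total rate at most $1/8$.*

*(b) Let $\tilde g_{t,a}:=2Dg_{t,a}[\![t\text{ is handed to }J]\!]$. If $\pi_J\le1/64$ then, for every $a$, the sums of $\tilde g_{t,a}$ and $g_{t,a}$ over any initial segment of $J$ differ by at most $A_JL$.*

*Proof.* Take a specialist $e=(J,a)$ and write $\eta:=\eta_e$, so that $\eta\le c_t$ on $J$. Let $\hat\ell_t$ and $\bar\ell_t$ be the values of $\hat\ell_e$ and $\bar\ell$ on trial $t$, taken as zero if the baseline does not have the trial. Put $Y_t:=\hat\ell_t+\eta\hat\ell_t^2/2$. Sums below are over $t\in J$.

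Step 3 preserves the total weight, so $w_e\le DTK\le e^L$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get

$$\sum(\bar\ell_t-Y_t)\le2A_JL+\tfrac12\sum c_t.$$

Let $v:=\eta\hat\ell_t\in[0,1]$. Then $e^{\eta Y_t/5}\le1+(v+v^2)/5$, and the conditional mean of $v+v^2$ is at most

$$\frac{\eta\ell_{t,a}}2\cdot\frac{q_e}{q_e+\eta}\left(1+\frac\eta{q_e+\eta}\right)\le\frac{\eta\ell_{t,a}}2.$$

So, except with probability $e^{-L}$,

$$\sum(Y_t-\ell_{t,a}/2)\le5A_JL.$$

The variable $\ell_{t,b_t}/2-\bar\ell_t$ lies in $[-1/2,1/2]$ and has conditional mean at most $c_t/2$. Hoeffding's lemma with parameter $\eta$ gives, except with probability $e^{-L}$,

$$\sum(\ell_{t,b_t}/2-\bar\ell_t)\le A_JL+\tfrac58\sum c_t.$$

Adding the three bounds gives $\sum g_{t,a}\le16A_JL+\frac94\sum c_t$. Under the hypothesis of (a), every $a\in\mathcal S'_J$ thus has total advantage at most $17A_JL$.

Now rank the actions by increasing total loss on $J$. This ranking is fixed before $\mathcal S'_J$ is drawn. If $\kappa_J\le1/8$ there is nothing to prove. Otherwise take the shortest initial segment of the ranking with total rate above $1/8$. The set $\mathcal S'_J$ misses it with probability at most $e^{-L}$. An action with total advantage above $17A_JL$ is ranked before every member of $\mathcal S'_J$, which proves (a).

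For (b), the differences $\tilde g_{t,a}-g_{t,a}$ are martingale increments with range at most $2D$, and $n_J\le A_J^2/(512D^2)$. By the maximal Azuma–Hoeffding inequality, (b) fails for a given action with probability at most $2e^{-L}$. A union bound over at most $DT$ tests completes the proof. $\square$

### Targets

The next definition records that a test influences nothing outside itself, apart from the actions played, until it ends.

**Definition B.12.** Generate the randomness of the phase from independent seeds. A *public* seed drives the sets $\mathcal S'_J$, the draws of $e_t$, and step 2. Each test has a *private* seed driving $\mathcal S_J$ and its draws in step 4. Order the tests that end by putting the open tests first and the sealed tests second, each in order of last trial, with ties broken in a fixed way. Let $\mathcal G_J$ be the $\sigma$-field generated by the public seed and the private seeds of the tests before $J$.

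By induction on trials, $\mathcal G_J$ determines the outcomes of the tests before $J$ and the accounts used by $J$. It also determines $b_t$, $c_t$ and step 2 up to the end of $J$. If $J$ is sealed then $\mathcal G_J$ determines $b_t$ for *all* $t$, because the baseline never reads a sealed account. The private seed of $J$ is independent of $\mathcal G_J$.

Let $X_J\in\{0,1\}$ be determined by $\mathcal G_J$ and the private seed of $J$, and let $\omega_J\in[0,1]$ be $\mathcal G_J$-measurable. We have $e^{-x}\le1-x/2$ on $[0,1]$. So Ville's inequality shows that, except with probability $e^{-L}$, every initial segment of the order satisfies

$$\sum_J\omega_JX_J\ge\frac12\sum_J\omega_J\,\mathbb E[X_J\mid\mathcal G_J]-L.\tag{5}$$

**Definition B.13.** Take a piece with groups $G,H$ and ticket $i=(G,a)$. The open and sealed funds with parameters $(G,Z_i,A)$ have tests for $H$ on the same sets of trials. When these tests end, we call their sets of trials *windows*. A window is *rich* if:

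- it lies in the piece;
- the total advantage of $a$ on it is at least $30AL$;
- the total advantage of $a$ on each of its initial segments is at least $-30AL^2$.

In each piece, repeatedly *select* the earliest-ending rich window that starts after the previously selected one has ended, breaking ties by length. A *target* of $i$ is a selected window of length at most $A^2/(512D^2)$, which means $\pi_J\le1/64$. We call its two tests an *open target* and a *sealed target*. Such a test $J$ is *fertile* if

$$\kappa_{J,a}<1\qquad\text{and}\qquad\mathbb P[J\text{ credits }a\mid\mathcal G_J]\ge\kappa_{J,a}/4.$$

Selected windows are pairwise disjoint. Being a target and being fertile are both $\mathcal G_J$-measurable. Let $M_i(s)$ be the number of target windows of $i$ that have ended by trial $s$.

**Lemma B.14.** *For all $s$ we have $\sum_{t\le s}g_{t,\hat y_t}\le31AL^2\sum_iM_i(s)+\tilde{\mathcal O}(R^*)$.*

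*Proof.* We claim that a run of consecutive trials of a piece with total advantage at least $30AL^2$ contains a rich window. Pass to a minimal such run. Its proper sub-runs have total below $30AL^2$, so each of its sub-runs has total at least $-30AL^2$. In the numbering of Section 3.3, the run is a disjoint union of at most $L$ dyadic intervals. One of them has total at least $30AL$. Its length is then at least $A$, so it is a window, and it is rich.

Cut each piece, up to trial $s$, after every selected window. Each resulting run, without its last trial, contains no rich window. Its total is therefore at most $31AL^2$. There are at most $\sum_i(P_i+M_i(s))+512D^2T/A^2$ runs, where the last term counts the selected windows that are too long to be targets. Now apply (3). $\square$

**Lemma B.15.** *Assume the event of Lemma B.11, and let $J$ be a target that is not fertile and has fee at most $A/(512D^2)$. Then $\mathbb P[J\text{ pays}\mid\mathcal G_J]\ge1/2$. If $J$ is open then also $\sum_{t\in J}c_t>A$.*

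*Proof.* Condition on $\mathcal G_J$, which determines whether (a) and (b) of Lemma B.11 hold for $J$. First condition also on an uncancelled sample, and take any $a'$ in it. After $j$ trials of $J$, let $W$ be its wealth and $\tilde G$ the sum of $\tilde g_{t,a'}$. We have $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. So by (4), both $We^{-\tilde G/A}$ and $W^{-1}e^{\tilde G/A-2j/n_J}$ are supermartingales when stopped at deactivation. Hence each of the bounds

$$\tilde G/A-L-2\le\ln W\le\tilde G/A+L\tag{6}$$

holds up to and including deactivation, except with probability $e^{-L}$.

Let $a$ be the action of the ticket, and now condition only on $\mathcal G_J$ and on $a\in\mathcal S_J$. The bound on the fee says that $\pi_J\kappa_J\le1/64$. Cancellation requires $\pi_J|\mathcal S_J\setminus\{a\}|>1/8$, which has probability at most $1/8$ by Markov's inequality.

Suppose that $J$ is not cancelled and that the lower bound in (6) holds for $a$. Richness and Lemma B.11(b) keep $\ln W_{J,a}\ge-30L^2-2L-2>-31L^2$, so $a$ stays active. At the end they give $\ln W_{J,a}\ge28L-2$. Thus $a$ wins with probability at least $3/4$.

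Let $\chi$ be the probability, under the same conditioning, that another action wins. Given $\mathcal S_J\setminus\{a\}$, including $a$ either cancels the test or leaves the joint law of the other wealths unchanged. Therefore

$$\mathbb P[J\text{ pays}\mid\mathcal G_J]\ge\max\{\chi,\ 3\kappa_{J,a}/4\},\qquad\mathbb P[J\text{ credits }a\mid\mathcal G_J]\ge\kappa_{J,a}(3/4-\chi).$$

As $J$ is not fertile, either $\kappa_{J,a}=1$ or $\chi>1/2$. This gives the first claim.

If $J$ were open with $\sum_{t\in J}c_t\le A$, then Lemma B.11(a) would give $\kappa_{J,a}\le1/8$. Also, by Lemma B.11(b) and (6), an action with total advantage at most $17AL$ wins with probability at most $e^{-L}$. So we would have $\chi\le1/8+Ke^{-L}<1/2$, a contradiction. $\square$

**Definition B.16.** Given a type and a ticket $i$, consider the fertile targets of that type and ticket in the order of Definition B.12. Let $f_i$ be the number that precede the first one to credit the ticket's action, or the total number if none does.

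**Lemma B.17.** *Except with probability $2T(L+1)e^{-L}$, for both types and all tickets, we have $f_i\le8LU/A$ and the number of fertile targets is at most $f_i+B_i$.*

*Proof.* A fertile target that is created when the ticket's account is $\nu$ credits the ticket's action with conditional probability at least

$$\frac14\left(\frac AU+\frac{\nu A^2}{QZ_i}\right).$$

Applying (5) to the fertile targets gives $0\ge f_iA/(8U)-L$, which is the first claim.

Put a fertile target in class $j\ge0$ if it is created with $2^j\le\nu<2^{j+1}$. Let $s_j$ be the trial on which the account first reaches at least $2^{j+1}$, or $\infty$ if there is none. Every member of the class starts by $s_j$. The targets of one piece occupy disjoint spans of time, so at most $P_i$ members end at or after $s_j$. The others form an initial segment of the class and give fewer than $2^{j+1}$ credits. By (5) their number is at most

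$$\frac{8(2^{j+1}+L)QZ_i}{2^jA^2}\le\frac{9LQZ_i}{A^2}.$$

Of the fertile targets created with $\nu=0$, at most $P_i$ end at or after the trial of the account's first credit. The rest are counted by $f_i$. Since $\nu\le DT$, there are at most $L$ classes including this one. A union bound over the two types and at most $T$ tickets completes the proof. $\square$

Lemma B.17 charges about $U$ for each ticket, which is too much when there are many tickets. The next lemma shows that the sealed tests end the phase before this happens. Put $v_i(s):=\min\{M_i(s),U/A\}$, and call $i$ *large at $s$* if $v_i(s)\ge4B_i$.

**Lemma B.18.** *Outside the failure events of Lemmas B.11 and B.17, and a further event of probability at most $(T+1)e^{-L}$, every $s<\tau$ satisfies*

$$A\sum_{i\text{ large at }s}v_i(s)\le\tilde{\mathcal O}\left(\sqrt{|\mathcal I|KT}\right).$$

*Proof.* Fix $s$ and drop it from the notation. All targets in this proof are sealed and all tickets are large. We may assume that a large ticket exists, so that $A\le U\le KT/U$. The numbers $v_i$ depend only on the baseline, so they are $\mathcal G_J$-measurable for every sealed $J$.

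Let $e_i$ count the targets of $i$ that have ended by $s$ and are not fertile. Call $i$ *lucky* if $f_i<v_i/2$. Lemma B.17 gives $v_i\le e_i+f_i+B_i$, so a lucky ticket has $v_i\le4e_i$.

Give weight $v_iA/U$ to each of the first $\lceil v_i/2\rceil$ fertile targets of $i$, stopping after the first that credits the ticket's action. Give all other tests weight zero. A weighted credit makes its ticket lucky, and an unlucky ticket has $\lceil v_i/2\rceil$ weighted targets. So (5) gives

$$\sum_{i\text{ lucky}}\frac{v_iA}U\ge\frac12\sum_{i\text{ unlucky}}\frac{v_iA}U\cdot\frac{v_i}2\cdot\frac A{4U}-L.$$

Using $v_i\le U/A$ and $v_i\le4e_i$ for the lucky tickets, we obtain

$$A^2\sum_iv_i^2\le68\,UA\sum_ie_i+16LU^2.\tag{7}$$

By a union bound, this holds for all $s$ at once.

Now let $s<\tau$. The sealed tests have paid less than $QKT/U$, so their fees total at most $2DKT/U$ by Lemma B.9. Apply (5) once more, with unit weights on the sealed targets and $X_J$ indicating payment. It shows that at most $4(QKT/(UA)+L)$ of those ended by $s$ had conditional probability at least $1/2$ of paying. Lemma B.15 then gives

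$$A\sum_ie_i\le1024D^3KT/U+4QKT/U+4AL\le\tilde{\mathcal O}(KT/U).$$

The right side of (7) is therefore $\tilde{\mathcal O}(KT)$, and the Cauchy–Schwarz inequality gives the result. $\square$

### Summing the regret

**Lemma B.19.** *Given the history before a phase, its regret satisfies*

$$\mathbb E\sum_{t\le\tau}(\ell_{t,a_t}-\ell_{t,\hat y_t})\le\tilde{\mathcal O}(R^*)+\frac1{32D}\left(\frac{QKT}U-3\,\mathbb E\mathcal C\right).$$

*Proof.* The failure events above have total probability at most $6DT^2e^{-L}\le1/T$. They contribute at most $1$ to the expectation of $\sum_{t\le\tau}g_{t,\hat y_t}$. Suppose that none occurs, and take $s:=\tau-1$.

Let $h_i$ count the open targets of $i$ that have ended by $s$ and are not fertile. As targets are disjoint, Lemma B.15 gives

$$A\sum_ih_i\le512D^2\Phi+\sum_{t\le\tau}c_t.$$

We also have $M_i\le h_i+B_i+8Lv_i$. This is trivial if $v_i=M_i$, and it follows from Lemma B.17 if $v_i=U/A$. A ticket that is not large has $v_i<4B_i$. Lemmas B.14 and B.18, together with (3), now give

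$$\sum_{t\le\tau}g_{t,\hat y_t}\le\tilde{\mathcal O}(R^*)+31L^2\Big(512D^2\Phi+\sum_{t\le\tau}c_t\Big).$$

We have $\ell_{t,a_t}-\ell_{t,\hat y_t}=g_{t,\hat y_t}-g_{t,a_t}$. Take expectations and apply Lemma B.10. The total coefficient of $\mathbb E\Phi$ is

$$31L^2(512D^2+8L)+128DL^2\le L^5D^2=\frac Q{32D^2}.$$

So the regret is at most $\tilde{\mathcal O}(R^*)+Q\,\mathbb E\Phi/(32D^2)-\mathbb E\mathcal C/(8D)$. Substituting Lemma B.9 gives the result. $\square$

Now sum Lemma B.19 over the phases, of which there are at most $L$. If a phase with value $U$ has a successor then $\mathcal C\ge QKT/U$. Its term $-3\mathcal C$ therefore cancels the successor's term $2QKT/U$. Only the first phase's term $Q\sqrt{KT}/(32D)$ remains, and this is $\tilde{\mathcal O}(R^*)$. Hence $\sum_t\mathbb E[\ell_{t,a_t}-\ell_{t,\hat y_t}]\le\tilde{\mathcal O}(R^*)$ for every realisation of the losses. Averaging over the losses and adding Lemma B.4 proves Theorem 5.2. $\blacksquare$

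## C Proof of Theorem 4.1

The claim is trivial if $\mathcal M=[T]$. Otherwise, by Theorem 5.1, it suffices to show that $\Psi_k\le\mathcal O(m)$ and $\Psi_1\le\tilde{\mathcal O}(N+1)$.

If $x_t$ lies in an atlas ball of radius $r$ then $\gamma_{k,t}>r$. A set counted by $\Psi_k$ is therefore $r/21$-separated inside that ball, and by comparing volumes it has at most $43^d$ points there. So $\Psi_k\le43^dm$.

If the values $\gamma_{1,t}$ are infinite then $\Psi_1=1$. Otherwise fix $t$ and let $\gamma:=\gamma_{1,t}\le1$. The ball $\mathcal B(x_t,\gamma)$ contains two differently labelled contexts of trials outside $\mathcal M$. The segment between them meets $\mathcal D$, say inside $\mathcal B(v_i,\varrho_i)$. Its ends lie outside $\mathcal B(v_i,\xi\varrho_i)$, so $2\gamma\ge(\xi-1)\varrho_i$. Hence $\gamma\ge(\xi-1)T^{-C}/2$ and $\|x_t-v_i\|\le\mathcal O(\gamma)$.

Classify the members of a set counted by $\Psi_1$ according to $i$ and $\lfloor\log_2\gamma_{1,t}\rfloor$. There are $\mathcal O(N\ln T)$ classes, and by comparing volumes each has $\mathcal O(1)$ members. $\blacksquare$

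## D Proof of Theorem 4.2

Let $r:=(k/T)^{1/(2\varphi+2d-\vartheta)}$ and condition on the contexts. Let the complement of $\mathcal M$ be a maximal set of trials with pairwise distances above $r$, so that all $\theta_t\le r$.

If $\mu_t>0$ then some context $x_s$ within $2r$ of $x_t$ has a different label, so $x_t$ is within $2r$ of $\mathcal D$. This has probability $\mathcal O(r^{d-\vartheta})$. Since $y_s$ is optimal at $x_s$, the Hölder condition gives $\mu_t\le\mathcal O(r^\varphi)$. Thus $\mathbb E\sum_{t\in\mathcal M}\mu_t\le\mathcal O(Tr^{\varphi+d-\vartheta})$.

Every finite $\gamma_{1,t}$ exceeds $r/2$, and $x_t$ is within $\gamma_{1,t}$ of $\mathcal D$. So a set counted by $\Psi_1$ has $\mathcal O(r'^{-\vartheta})$ members with $\gamma_{1,t}\in[r',2r']$. Summing over dyadic $r'$ gives $\Psi_1\le\tilde{\mathcal O}(r^{-\vartheta})$. As in Appendix C, $\Psi_k\le\mathcal O(m)$. Theorem 5.2 bounds the expected regret by

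$$\tilde{\mathcal O}\left(Tr^{\varphi+d-\vartheta}+\sqrt{kTr^{-\vartheta}}+\sqrt{kmKT}\right),$$

and our choice of $r$ makes the first two terms equal. $\blacksquare$

## E Proof of Theorem 5.3

We use Theorem 5.1 of Auer et al. (2002). For $K'\ge2$ actions and $n\ge K'$ trials, it gives a distribution over losses in $[0,1]$ under which every algorithm has expected regret at least $\sqrt{K'n}/20$ against the best action.

In each construction below, every context is presented for an equal number of consecutive trials, with an independent draw from this distribution. Leftover trials repeat the last context with zero losses. The policy selects the best action of each context. By averaging, some fixed realisation of the losses attains the expected regret. A packing contains at most one trial for each context.

First take $N$ contexts at mutual distance $1$. Use $K'=k$, give all other actions loss $1$, and let the policy break ties in favour of $[k]$. Playing outside $[k]$ cannot help Learner. We have $\Psi_k=1$ and $\Psi_1\le N$, and the regret is at least $N\sqrt{k\lfloor T/N\rfloor}/20=\Omega(\sqrt{kNT})$.

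Next take $m$ clusters of $k$ contexts each, with distance $1/21$ within clusters and $1$ between them. Use $K'=K$. Every $\gamma_{k,t}$ is at least $1$, so $\Psi_k\le m$. Also $\Psi_1\le km\le N$. The regret is at least $km\sqrt{K\lfloor T/(km)\rfloor}/20=\Omega(\sqrt{kmKT})$.

Nature uses whichever construction gives the larger bound. $\blacksquare$

## F Proof of Theorem 3.1

A scan finds $p_t$ in time $\mathcal O(t)$. Under the additional assumptions we use navigating nets (Krauthgamer & Lee, 2004), which then support insertion, deletion and $2$-approximate nearest neighbour search in time $\tilde{\mathcal O}(1)$.

For each $j$, keep a net of the trials with reach in $(2^{-j-1},2^{-j}]$. There are $\mathcal O(\ln T)$ non-empty nets. Trials of reach zero repeat an earlier context and need not be stored. By Lemma B.1, the $j$-th net has $\mathcal O(1)$ members within $2^{1-j}$ of $t$. So $\mathcal O(1)$ searches with temporary deletions find all of its candidates for $p_t$.

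Store the list in a balanced search tree. After trial $u$, sort the last $2^{j(u)}$ trials in list order, which takes $\tilde{\mathcal O}(T)$ time in total. Binary searches in these arrays give the groups of each trial. Funds and accounts are created only when needed.

For each fund, bucket the actions with non-zero account by $\lfloor\log_2\nu_{F,a}\rfloor$. Geometric skipping with rejection, in each bucket and in $[K]$ for the zero accounts, draws $\mathcal S_J$ and $\mathcal S'_J$ in expected time $\tilde{\mathcal O}(1+\kappa_J)$. Since $n_J\ge A_J$, Lemma B.9 gives $\sum_J(1+\kappa_J)\le DT+\Phi\le\tilde{\mathcal O}(T)$ in each phase.

Finally, keep the wealths and specialist weights of each test in trees of partial sums. A trial changes at most one wealth. Apart from the weight of $e_t$, it multiplies all the specialist weights of a test by a common factor, which we store separately. The remaining work is therefore $\tilde{\mathcal O}(1)$ per trial. $\blacksquare$
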